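# The Number of Two-Dimensional Association Rules Needed to Approximate a Decision Tree in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a database with two categorical attributes and one binary target attribute. Suppose that some decision tree with $s$ leaves, whose tests are two-dimensional association rules $U\times V$, misclassifies at most a fraction $\eta\le 1/9$ of the records. We ask how many rules a polynomial-time algorithm needs in order to reach error $1/3$, if it may combine its rules in any way. For large fixed $s$, and unless NP = RP, the answer is
$$\exp\Big(\Theta\big(s^{1/3}+\sqrt{s/\ln(1/\eta)}\,\big)\Big).$$
We first prove that, with a smaller constant in the exponent, even an error slightly below $1/2$ is NP-hard to reach. The case $\eta=0$ uses the recent 4-to-1 games theorem. We then give a matching algorithm based on semidefinite programming. For noisy data we also treat an arbitrary Boolean function of bounded unions of rules, where the exponent is governed by approximate degree up to a logarithmic factor.

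## 1 Introduction

Association rules are widely used as branching tests in decision trees. For categorical attributes $A$ and $B$, a two-dimensional rule asks whether the value of $A$ lies in a set $U$ and the value of $B$ lies in a set $V$. In direct marketing, for instance, $U$ and $V$ may be groups of brands in two product categories.

Fujisawa, Hamuro, Katoh, Tokuyama and Yada [8] showed that finding one optimal rule is NP-hard, and they computed good rules by semidefinite programming (SDP). One of their motivations was that two-dimensional rules give smaller and more accurate decision trees than one-dimensional rules, and they referred to the work of Kearns and Mansour [13] on such trees. This leads to the following question. If a small tree of two-dimensional rules explains the data, how concise a classifier can we actually find?

We answer it up to a constant factor in the exponent, for databases with two conditional attributes and assuming NP ≠ RP. Let the tree have $s$ leaves, where $s$ is large and fixed. If it makes no errors, then $\exp(\Theta(s^{1/3}))$ rules are necessary and sufficient for a polynomial-time algorithm. If its error rate is a constant in $(0,1/2)$, the answer is $\exp(\Theta(s^{1/2}))$. Theorem 1 gives the whole transition between these cases.

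The lower bound applies to trees, forests, weighted votes and every other way of combining rules. The upper bound is attained by one SDP followed by hyperplane rounding. For comparison, $O(s)$ rules suffice when the unknown tree has only one-dimensional tests. Thus the conciseness gained from two-dimensional rules cannot, in the worst case, be recovered efficiently.

Hardness results for decision trees, such as [11, 17], concern many Boolean attributes and growing $s$. For fixed $s$ that problem is solved by enumeration, whereas here a single test has exponentially many candidates. Khot and Saket [15] showed that two-term DNF formulas over many attributes are hard to learn with any constant number of terms, so that problem has no finite threshold. Raghavendra [21] showed that SDP is optimal for every constraint satisfaction problem under the Unique Games Conjecture, but this does not say how much a classifier must grow. As far as we know, no such threshold was known for our problem.

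The exponent $1/3$ comes from the study of decision lists. Klivans and Servedio [16] represented lists by polynomials of weight $2^{\tilde O(s^{1/3})}$, and Beigel [1] proved a corresponding lower bound. Buhrman, Vereshchagin and de Wolf [2] transferred that bound to communication with small bias. These lower bounds limit particular representations. In our problem a classifier with fewer than $s$ rules exists, and we must show that every efficient algorithm misses all classifiers of comparable size.

Our reduction follows the long-code framework of Dinur, Mossel and Regev [6], and it uses dual polynomials as in Sherstov [22] and Shi and Zhu [23]. Canonne et al. [3] earlier used an invariance principle to replace two-party protocols by Gaussian ones. We add a gadget that turns any dual polynomial into a test for $d$-to-1 games, and an inequality for the Gaussian measure of a rectangle (Lemma 1). That inequality is related to the dimension-dependent one of Chakrabarti and Regev [4], and to the dimension-free bounds for protocols of Hadar et al. [10]. It is dimension-free and holds for each rectangle separately.

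## 2 Problem Formulation

A *database* is a multiset of records $(i,j,c)$ with $i\in\mathrm{dom}(A)$, $j\in\mathrm{dom}(B)$ and $c\in\{-1,1\}$. A *classifier* is a map $\mathrm{dom}(A)\times\mathrm{dom}(B)\to\{-1,1\}$. Its *error* is the fraction of records on which it differs from $c$.

A *rule*, or rectangle, is a set $U\times V$ with $U\subseteq\mathrm{dom}(A)$ and $V\subseteq\mathrm{dom}(B)$. It is *one-dimensional* if $U$ or $V$ is the whole domain. A *two-dimensional tree* is a binary decision tree whose tests are rules. A *one-dimensional tree* uses only one-dimensional rules.

A classifier is *built from $K$ rules* if it is a function of their $K$ membership bits. It is an *at-least-$k$ classifier* if it answers $1$ exactly when at least $k$ of its rules hold. A *partition classifier of size $L$* is constant on each part of a partition into at most $L$ rectangles.

A rule splits any rectangle into at most three rectangles on which the rule is constant. Hence every classifier built from $K$ rules, and every two-dimensional tree of depth $K$, is a one-dimensional tree with at most $3^K$ leaves. In particular, it is a partition classifier of size $3^K$.

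Define
$$\Phi=\Phi(s,\eta)=s^{1/3}+\sqrt{s/\ln(1/\eta)},$$
where the second term is zero for $\eta=0$.

**Theorem 1.** *There are absolute constants $c_1,c_2,s_0>0$ such that the following hold for all $s\ge s_0$ and $0\le\eta\le1/9$. Call a database good if some two-dimensional tree with at most $s$ leaves has error at most $\eta$ on it.*

*(a) Fix $s$ and $\eta$, and let $K=e^{c_1\Phi}$. It is NP-hard to distinguish good databases from those on which every partition classifier of size at most $3^K$ has error at least $1/2-1/K$.*

*(b) Given a good database, $s$, $\eta$ and $\varepsilon\in(0,1)$, a randomized algorithm finds an at-least-$k$ classifier with at most $e^{c_2\Phi}/\varepsilon^2$ rules and error at most $\sqrt\eta/2+\varepsilon$. Its expected time is polynomial in the input size and $e^{\Phi}/\varepsilon$.*

Unless NP = RP, the number of rules needed to reach error $1/3$ in polynomial time is therefore $\exp(\Theta(\Phi))$. The same holds for the depth of an output tree. If the output must be a one-dimensional tree, the number of leaves needed is $\exp(\exp(\Theta(\Phi)))$.

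We obtain (a) from a more general result. Let $f:\{0,1\}^m\to\{-1,1\}$ be nonconstant. An *$f$-classifier* has the form $f(z_1,\dots,z_m)$, where each $z_k$ is the indicator of a disjoint union of at most $640$ rules. For $0<\eta<1/2$, let $\deg(f,\eta)$ be the least degree of a real polynomial $p$ with
$$\eta\le f(z)p(z)\le1-\eta\qquad\text{for all }z\in\{0,1\}^m. \tag{1}$$
This is the approximate degree of $f$ with error $1-2\eta$. It is at least $1$.

**Theorem 2.** *Fix a nonconstant $f$, a number $\eta\in(0,1/2)$ and an integer $L\ge2$. Let $D=\deg(f,\eta)$.*

*(a) It is NP-hard to distinguish databases with an $f$-classifier of error at most $\eta$ from those on which every partition classifier of size $L$ has error at least $1/2-4\cdot2^{-D}\sqrt{\ln L}$.*

*(b) It is NP-hard to distinguish databases with an $f$-classifier of error zero from those on which every partition classifier of size $L$ has error at least $1/2-4(2^{-D}+\eta)\sqrt{\ln L}$.*

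*(c) If some $f$-classifier has error at most $\eta'$, then for each fixed $\varepsilon\in(0,1)$ we can find, in expected polynomial time, a classifier of error at most $\eta'/(2\eta)+\varepsilon$ built from $(c_3m)^D/(\eta\varepsilon)^2$ rules. Here $c_3$ is an absolute constant.*

Thus a constant advantage over guessing requires $\Omega(4^D)$ rules at noise rate $\eta$, unless NP = RP. At noise rate $0.99\eta$, it is achieved with $O((c_3m)^D/\eta^2)$ rules.

## 3 Hardness of Approximation

We construct databases whose positive and negative records look, to any small family of rules, like two Gaussian distributions with nearly equal covariances. We first show that rectangles cannot separate such distributions well. In this section, the norm of a matrix is its operator norm.

**Lemma 1.** *Let $M_t=M_0+tN$ be real matrices with $\|M_t\|\le1/2$ for $t\in[-1,1]$ and $\|N\|\le\theta$. Let $X,Y$ be jointly Gaussian standard vectors with cross-covariance $M_t$. For measurable $g,h$ with values in $[0,1]$, put $P(t)=\mathbb E[g(X)h(Y)]$. Then*
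$$P(0)^{\cosh 5\theta}\le\sqrt{P(-1)P(1)}.$$

*Proof.* We may assume that neither function vanishes almost everywhere, so $P>0$. Put $\sigma^2=1/3$. The covariance of $(X,Y)$ is at least $I/2$, so we can write
$$(X,Y)=(W,W')+\sigma(Z,Z').$$
Here $Z,Z'$ are independent standard Gaussian vectors. The pair $(W,W')$ is independent of them and is a nondegenerate Gaussian pair with cross-covariance $M_t$.

Let $G(w)=\mathbb E\,g(w+\sigma Z)$ and $H(w')=\mathbb E\,h(w'+\sigma Z')$. These functions are positive and smooth, with bounded derivatives, and $P=\mathbb E[G(W)H(W')]$. Differentiating in the covariance gives
$$P'=\mathbb E[\nabla G^TN\nabla H],\qquad P''=\mathbb E\,\mathrm{tr}(\nabla^2G\,N\,\nabla^2H\,N^T).$$

For fixed $w$, consider the distribution with density $z\mapsto g(w+\sigma z)/G(w)$ relative to the standard Gaussian. Let $a$ be its mean and $I+C$ its covariance, which is positive definite. Then
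$$\nabla G=Ga/\sigma,\qquad \nabla^2G=G\,(C+aa^T)/\sigma^2.$$
The relative entropy of this distribution is at most $\ln(1/G)$. It is also at least that of the Gaussian with the same mean and covariance. Let $\alpha_k>-1$ be the eigenvalues of $C$, and put $\chi(\alpha)=\alpha-\ln(1+\alpha)\ge0$. We obtain
$$|a|^2+\sum_k\chi(\alpha_k)\le2\ln(1/G). \tag{2}$$
Define $a',C',\alpha'_l$ from $h$ in the same way.

Let $\bar{\mathbb E}$ denote expectation over $(W,W')$ reweighted by $GH/P$. Then $P'/P=\sigma^{-2}\bar{\mathbb E}[a^TNa']$. The expansion of $P''/P$ contains the term $\sigma^{-4}\bar{\mathbb E}[(a^TNa')^2]$, which is at least $(P'/P)^2$. Therefore
$$(\ln P)''\ge\sigma^{-4}\,\bar{\mathbb E}\big[\mathrm{tr}(CNC'N^T)+a^TNC'N^Ta+a'^TN^TCNa'\big]. \tag{3}$$

Since $C,C'\succeq-I$, the last two terms sum to at least $-\theta^2(|a|^2+|a'|^2)$. With orthonormal eigenvectors $e_k$ and $e'_l$, the first term equals
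$$\sum_{k,l}\alpha_k\alpha'_l\,(e_k^TNe'_l)^2.$$
The inequality $\ln x\le x-1$ at $x=(1+\alpha)(1+\alpha')$ gives $\alpha\alpha'\ge-\chi(\alpha)-\chi(\alpha')$. Moreover, the numbers $(e_k^TNe'_l)^2$ have all row and column sums at most $\theta^2$. So the first term is at least $-\theta^2(\sum_k\chi(\alpha_k)+\sum_l\chi(\alpha'_l))$.

Combining these bounds with (2), (3) and Jensen's inequality,
$$(\ln P)''\ge-18\theta^2\,\bar{\mathbb E}\ln\frac1{GH}\ge-18\theta^2\ln\bar{\mathbb E}\frac1{GH}=-18\theta^2\ln\frac1P.$$

Thus the even nonnegative function $\varphi(t)=-\frac12\ln(P(t)P(-t))$ satisfies $\varphi''\le25\theta^2\varphi$. The function $\varphi'(t)\cosh5\theta t-5\theta\varphi(t)\sinh5\theta t$ vanishes at $0$ and is nonincreasing. Hence $\varphi(t)/\cosh5\theta t$ is nonincreasing on $[0,1]$. This gives $\varphi(1)\le\varphi(0)\cosh5\theta$, which is the claim. ∎

We next transfer the inequality to finite sets $\Omega,\Omega'$ with their uniform distributions. For a signed measure $\nu$ on $\Omega\times\Omega'$, let
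$$\|\nu\|=\max\Big|\sum_{x,y}\nu(x,y)g(x)h(y)\Big|,$$
where $g$ and $h$ have mean zero and variance one. Two distributions $\nu_1,\nu_{-1}$ form a *$\theta$-close pair* if both have uniform marginals and
$$\|\nu_{\pm1}\|\le1/2,\qquad\|(\nu_1-\nu_{-1})/2\|\le\theta.$$
We put $\nu_0=(\nu_1+\nu_{-1})/2$.

For a function $g$ on $\Omega^R$, let $g=\sum_{T\subseteq[R]}g_T$ be its Efron–Stein decomposition. The influence of coordinate $r$ is $\mathrm{Inf}_r\,g=\sum_{T\ni r}\|g_T\|_2^2$. We write $\mathrm{Inf}^{\le J}_rg$ when the sum is restricted to $|T|\le J$. The smoothed function $g^\beta=\sum_T(1-\beta)^{|T|}g_T$ takes values in $[0,1]$ whenever $g$ does.

Fix an orthonormal basis of the mean-zero functions on $\Omega$. Every function on $\Omega^R$ is then a multilinear polynomial in the basis functions of its coordinates. We use the following consequence of the invariance principle.

**Fact 1** (Mossel, O'Donnell and Oleszkiewicz [20, Theorem 3.20]). *For every $\Omega$ and $\beta\in(0,1)$ there is $\tau_1>0$, independent of $R$, with the following property. Let $g:\Omega^R\to[0,1]$, and suppose that all influences of $g^\beta$ are at most $\tau_1$. Evaluate the polynomial of $g^\beta$ at independent standard Gaussians. Then its distance from $[0,1]$ has $L^2$ norm at most $\beta$.*

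**Lemma 2.** *For every $\theta$-close pair and every $\delta>0$, there are $J$ and $\tau>0$, independent of $R$, with the following property. Let $g:\Omega^R\to[0,1]$ and $h:\Omega'^R\to[0,1]$ satisfy $\min(\mathrm{Inf}^{\le J}_rg,\mathrm{Inf}^{\le J}_rh)\le\tau$ for all $r$. Then the numbers $p_t=\mathbb E_{\nu_t^{\otimes R}}[gh]$ satisfy*
$$p_0^{\cosh5\theta}\le\sqrt{p_{-1}p_1}+\delta.$$

*Proof.* Both sides are uniformly continuous in $(p_{-1},p_0,p_1)\in[0,1]^3$. So it suffices, for a small $\beta$, to approximate the three numbers within $4\beta$ by the numbers $P(t)$ of Lemma 1.

Let $M_t$ be the matrix of $\nu_t$ in the chosen bases. Under $\nu_t^{\otimes R}$ we have $\mathbb E[g_Th_{T'}]=0$ for $T\ne T'$. The components with index $T$ are paired by $M_t^{\otimes|T|}$, so
$$|\mathbb E[g_Th_T]|\le2^{-|T|}\|g_T\|_2\|h_T\|_2.$$
Replacing $g,h$ by $g^\beta,h^\beta$ therefore changes $p_t$ by at most $\max_{n\in\mathbb N}2\beta n2^{-n}\le\beta$.

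As in [19], we now remove the coordinates that are influential on one side. Take $\tau_1$ from Fact 1, valid for both spaces. Let $I$ be the set of coordinates with influence above $\tau_1$ on $g^\beta$ or $h^\beta$. Each of these functions has total influence at most $1/\beta$, so $|I|\le2/(\beta\tau_1)$. Averaging both functions over the coordinates in $I$ changes their correlation by at most
$$\sum_{r\in I}\sqrt{\mathrm{Inf}_r\,g^\beta\cdot\mathrm{Inf}_r\,h^\beta}\le\frac2{\beta\tau_1}\sqrt{\tau+(1-\beta)^{2J}}.$$
Choose $J$ and $\tau$ so that this is at most $\beta$.

Averaging commutes with smoothing and does not increase influences, so Fact 1 applies to both averaged functions. Evaluate their polynomials at standard Gaussian vectors whose cross-covariance is the direct sum of $R$ copies of $M_t$. By multilinearity, this preserves their correlation and their $L^2$ norms. Truncating both polynomials to $[0,1]$ changes the correlation by at most $2\beta$. The truncated functions do not depend on $t$, so Lemma 1 applies to them. ∎

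A *$d$-to-1 game* is a bipartite multigraph with a map $\pi_e:[dR]\to[R]$ for each edge $e$, all of whose fibres have size $d$. A labelling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that a labelling satisfies.

**Fact 2.** *For every $\zeta>0$, the following problems are NP-hard with $R$ bounded in terms of $\zeta$.*

*(i) Distinguish 4-to-1 games of value $1$ from those of value at most $\zeta$* (Fei, Minzer and Wang [7, Theorem 1.6]).

*(ii) Distinguish 2-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$* [5, 14].

For $F:\mathcal X\times\mathcal Y\to\{-1,1\}$, a *copy of $F$* is a classifier $(i,j)\mapsto F(x(i),y(j))$, where $x(\cdot)$ and $y(\cdot)$ are arbitrary maps.

**Lemma 3.** *Let $d=4$, $\theta>0$ and $L\ge2$. Fix a $\theta$-close pair on $\mathcal X^d\times\mathcal Y$ with rational probabilities. Suppose that, for uniform $c\in\{-1,1\}$ and $(x^1,\dots,x^d,y)\sim\nu_c$,*
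$$\Pr[F(x^a,y)\ne c]\le\eta_0\qquad\text{for each }a\in[d].$$
*Then it is NP-hard to distinguish databases on which some copy of $F$ has error at most $\eta_0$ from those on which every partition classifier of size $L$ has error at least $1/2-4\theta\sqrt{\ln L}$.*

*Proof.* We may assume $\theta\le1/2$, since every close pair is $1/2$-close. Let $\delta$ be small in terms of $\theta$ and $L$. Take $J,\tau$ from Lemma 2, and take a game from Fact 2 with $\zeta\le\delta\tau^2/(dJL)^2$.

Let $\mathrm{dom}(A)$ consist of the pairs $(u,x)$ with $u$ a left vertex and $x\in\mathcal X^{dR}$. Let $\mathrm{dom}(B)$ consist of the pairs $(v,y)$ with $v$ a right vertex and $y\in\mathcal Y^R$. Generate a record as follows.

1. Choose an edge $e=(u,v)$ and a sign $c$ uniformly.
2. Independently for each $r\in[R]$, draw $\big((x_a)_{a\in\pi_e^{-1}(r)},\,y_r\big)$ from $\nu_c$.
3. Output $((u,x),(v,y),c)$.

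Given the edge, all probabilities are rational with a common denominator of constant size. Repeating records therefore gives a database of polynomial size with exactly this distribution.

If $\ell$ satisfies every edge, the classifier $F(x_{\ell(u)},y_{\ell(v)})$ is a copy of $F$ with error at most $\eta_0$.

Now suppose that the value is at most $\zeta$, and consider a partition into rectangles $U_k\times V_k$, $k\in[L]$. Let $g_{k,u}$ and $h_{k,v}$ be the indicators of $(u,x)\in U_k$ and $(v,y)\in V_k$. Define
$$\Lambda(u)=\{a:\mathrm{Inf}_a^{\le dJ}g_{k,u}>\tau/d\text{ for some }k\},\qquad
\Lambda(v)=\{r:\mathrm{Inf}_r^{\le J}h_{k,v}>\tau\text{ for some }k\}.$$
These lists have sizes at most $Ld^2J/\tau$ and $LJ/\tau$. Call $e=(u,v)$ *bad* if $\pi_e(\Lambda(u))$ meets $\Lambda(v)$. Choosing labels at random from the lists satisfies each bad edge with probability at least $\tau^2/(dJL)^2$. Hence at most a fraction $\delta$ of the edges are bad.

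Fix an edge that is not bad, and use its fibres to regard $g_{k,u}$ as a function on $(\mathcal X^d)^R$. The degree-$J$ influence of block $r$ is at most $\sum_{a\in\pi_e^{-1}(r)}\mathrm{Inf}_a^{\le dJ}g_{k,u}$. So Lemma 2 applies to $g_{k,u},h_{k,v}$ for every $k$.

Let $p_{k,t}$ be the resulting probabilities, which sum to $1$ over $k$. Put $\omega=\cosh5\theta\le1+21\theta^2$. By Lemma 2 and convexity,
$$\rho:=\sum_k\sqrt{p_{k,-1}p_{k,1}}\ge L^{1-\omega}-L\delta\ge1-21\theta^2\ln L-L\delta.$$
Let $\Delta=\frac12\sum_k|p_{k,1}-p_{k,-1}|$. The Cauchy–Schwarz inequality gives
$$\Delta^2\le1-\rho^2\le2(1-\rho)\le42\theta^2\ln L+2L\delta.$$
However the rectangles are labelled, the error on this edge is at least $(1-\Delta)/2$. The total error is thus at least
$$\tfrac12-\tfrac12\sqrt{42\theta^2\ln L+2L\delta}-\delta.$$
For small $\delta$ this is at least $1/2-4\theta\sqrt{\ln L}$. ∎

It remains to construct close pairs. We need $d$ independent uniform row values that all give a prescribed answer against one column value.

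Let $q=640$ and $d\le4$. Let $\mathcal Y_0$ be the family of subsets of $[q]$ of size $q/2$. Define $\kappa_1$ on $[q]^d\times\mathcal Y_0$ by choosing a tuple uniformly, and then a uniform set containing all its entries. Define $\kappa_0$ by complementing the set. By symmetry, both distributions have uniform marginals.

Put $\mathcal X=[q]^m$ and $\mathcal Y=\mathcal Y_0^m$. For $\psi:\{0,1\}^m\to\mathbb R$, define a signed measure on $\mathcal X^d\times\mathcal Y$ by
$$\kappa[\psi]=\sum_z\psi(z)\,\kappa_{z_1}\otimes\dots\otimes\kappa_{z_m}.$$
We write $\|\psi\|_1=\sum_z|\psi(z)|$.

**Lemma 4.** *We have $\|\kappa[\psi]\|\le\|\psi\|_1/2$. If $\psi$ is orthogonal to all polynomials of degree less than $D$, then $\|\kappa[\psi]\|\le2^{-D}\|\psi\|_1$.*

*Proof.* We first show that $\|\kappa_1\|\le1/2$. Complementation then gives the same bound for $\kappa_0$.

Consider the Markov chain that moves from a tuple $x$ to a set, and then to a tuple $x'$, by the conditional distributions of $\kappa_1$. Its norm on mean-zero functions is $\|\kappa_1\|^2$. Let $w(x)$ be the probability that a uniform member of $\mathcal Y_0$ contains all entries of $x$. The transition probability is
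$$q^{-d}\,\frac{w(x\cup x')}{w(x)w(x')}.$$
Suppose that $x,x'$ are disjoint and have $n,n'$ distinct entries. Then the fraction equals
$$\prod_{l=0}^{n'-1}\frac{q/2-n-l}{q/2-l}\cdot\frac{q-l}{q-n-l}\ge1-\frac{4d^2}q.$$
A uniform $x'$ meets $x$ with probability at most $d^2/q$. So each row of the transition matrix is within total variation distance $5d^2/q$ of uniform. Subtracting the uniform matrix leaves a symmetric matrix with absolute row sums at most $10d^2/q\le1/4$. Hence $\|\kappa_1\|^2\le1/4$.

Let $B_0,B_1$ be the matrices of $\kappa_0,\kappa_1$ on mean-zero functions. The matrix of $\kappa[\psi]$ is block diagonal, with the block
$$\sum_z\psi(z)\bigotimes_{k\in T}B_{z_k}$$
for each nonempty $T\subseteq[m]$. This block has norm at most $2^{-|T|}\|\psi\|_1$. Each entry of the tensor product is a polynomial in $z$ of degree at most $|T|$. Under the orthogonality assumption, the block therefore vanishes when $|T|<D$. ∎

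*Proof of Theorem 2(a) and (b).* For $(x,y)\in\mathcal X\times\mathcal Y$, let $z_k(x,y)$ indicate that $x_k\in y_k$, and let $F(x,y)=f(z(x,y))$. The event $x_k\in y_k$ is the disjoint union of the $q$ rectangles $\{x_k=a\}\times\{y_k\ni a\}$. So every copy of $F$ is an $f$-classifier. Under $\kappa_{z_1}\otimes\dots\otimes\kappa_{z_m}$, we have $z(x^a,y)=z$ for every $a\in[d]$.

Condition (1) says that $|2p-f|\le1-2\eta$ everywhere, and no polynomial of degree less than $D$ satisfies it. By linear programming duality there is a rational $\psi$, orthogonal to all such polynomials, with
$$\|\psi\|_1=1,\qquad\sum_z\psi(z)f(z)>1-2\eta.$$
Since $D\ge1$, the entries of $\psi$ sum to zero. Thus $\lambda_c=2\max(c\psi,0)$ is a probability distribution for $c=\pm1$. The numbers $e_c=\lambda_c(f\ne c)$ satisfy $e_1+e_{-1}<2\eta$.

For (a), put $\nu_c=\kappa[\lambda_c]$. Then $(\nu_1-\nu_{-1})/2=\kappa[\psi]$, so the pair is $2^{-D}$-close by Lemma 4. Apply Lemma 3 with $\eta_0=(e_1+e_{-1})/2<\eta$.

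For (b), let $\lambda'_c$ be $\lambda_c$ conditioned on $f=c$, and put $\nu_c=\kappa[\lambda'_c]$. We have $\|\lambda'_c-\lambda_c\|_1=2e_c$, so $(\lambda'_1-\lambda'_{-1})/2$ is within $2\eta$ of $\psi$ in the norm $\|\cdot\|_1$. By Lemma 4 the pair is $(2^{-D}+\eta)$-close. Apply Lemma 3 with $\eta_0=0$. ∎

For trees we use the alternating list $f_m$. Its value is $(-1)^k$ if $k$ is the first index with $z_k=1$, and $f_m(0)=1$. The following bound is Beigel's [1]. We include the proof in the form that we need.

**Lemma 5.** $\deg(f_m,\eta)\ge\sqrt{m/(12\log_2(2/\eta))}$.

*Proof.* Let $p$ satisfy (1) with degree $D$, and put $w=6D^2$. Suppose that $z$ vanishes in its first $2wj$ positions, where $j\ge1$. Among the last $2w$ of these positions, exactly $w$ have sign $-f_m(z)$. Switching on any nonempty subset of these $w$ positions gives a point $z'$ with $p(z')/p(z)<0$.

We claim that $|p(z')|>2|p(z)|$ for some such $z'$. Suppose not. The average of $p(z')/p(z)$ over subsets of size $t$ is a polynomial $r(t)$ of degree at most $D$. It satisfies $r(0)=1$, $r(1)<0$, and $|r(t)|\le2$ for $t=0,\dots,w$.

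Let $M=\max_{[0,w]}|r'|$, so $M\ge1$. Then $|r|\le2+M/2\le5M/2$ on $[0,w]$. Markov's inequality for polynomials gives $M\le(2D^2/w)(5M/2)=5M/6$, a contradiction.

The point $z'$ vanishes in its first $2w(j-1)$ positions. Starting from $z=0$, we can therefore double $|p|$ at least $\lfloor m/(12D^2)\rfloor$ times. Since $\eta\le|p|\le1$, this gives $m/(12D^2)\le\log_2(2/\eta)$. ∎

*Proof of Theorem 1(a).* Take $m=\lfloor(s-1)/640\rfloor$. Testing the rules of an $f_m$-classifier in order gives a two-dimensional tree with at most $s$ leaves. Put $\eta_*=\exp(-s^{1/3})$.

If $\eta\ge\eta_*$, then $\Phi\le2\sqrt{s/\ln(1/\eta)}$. Apply Theorem 2(a), and let $\theta=2^{-D}$. If $\eta<\eta_*$, then $\Phi\le2s^{1/3}$. Apply Theorem 2(b) with parameter $\eta_*$, and let $\theta=2^{-D}+\eta_*$.

In both cases, Lemma 5 gives $\theta\le e^{-2c_1\Phi}=K^{-2}$ for a suitable absolute constant $c_1$ and all large $s$. With $L=\lfloor3^K\rfloor$, we get $4\theta\sqrt{\ln L}\le1/K$ for large $s$. ∎

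Only the statements with error exactly zero need Fact 2(i). With $d=2$ and Fact 2(ii), the same proofs apply and the error of the copy of $F$ increases by at most $\zeta$. Since $\zeta$ can be arbitrarily small, this gives Theorem 2(a), and Theorem 1(a) for every $\eta>0$.

## 4 Approximation Algorithm

For a real matrix $Z$ indexed by $\mathrm{dom}(A)\times\mathrm{dom}(B)$, let $\gamma_2(Z)$ be the least $\Gamma$ such that $Z_{ij}=\Gamma\,u_i\cdot v_j$ for vectors of length at most one. This is a norm. Taking tensor products of the vectors shows that it is submultiplicative under entrywise products. The indicator matrix of a rule has norm at most one.

Let $\mathrm{loss}(Z)$ be the average of $\frac12\max(0,1-cZ_{ij})$ over the records $(i,j,c)$. The following algorithm combines maximum-margin matrix factorization [24], hyperplane rounding [9] and the choice of threshold used in [12].

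**Algorithm 1:** The input is a database, a number $\Gamma\ge1$ and $\varepsilon\in(0,1)$.

(1) Solve the following SDP to additive accuracy $\varepsilon/2$, and call the solution $Z^*$:
$$\text{minimize }\ \mathrm{loss}(Z)\quad\text{subject to }\ Z_{ij}=\Gamma\,u_i\cdot v_j,\quad|u_i|=|v_j|=1.$$

(2) Draw $K=\lceil10\Gamma^2/\varepsilon^2\rceil$ random hyperplanes through the origin. For each side of each hyperplane, form the rule $U\times V$, where $U$ and $V$ index the vectors $u_i$ and $v_j$ on that side.

(3) Let $n_{ij}$ be the number of these $2K$ rules that contain $(i,j)$, and put $\hat Z_{ij}=-\Gamma\cos(\pi n_{ij}/K)$. If the average of $|\hat Z_{ij}-Z^*_{ij}|$ over the records exceeds $\varepsilon$, return to (2).

(4) Output the at-least-$k$ classifier on these rules that has the least error.

**Lemma 6.** *If $\gamma_2(Z)\le\Gamma$, the output of Algorithm 1 has error at most $\mathrm{loss}(Z)+\varepsilon$. The expected time is polynomial in the input size and $\Gamma/\varepsilon$.*

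*Proof.* Adding one new coordinate for rows and another for columns turns the vectors of $Z$ into unit vectors. Hence $\mathrm{loss}(Z^*)\le\mathrm{loss}(Z)+\varepsilon/2$.

If the angle between $u_i$ and $v_j$ is $\alpha$, then $n_{ij}$ is binomial with parameters $K$ and $1-\alpha/\pi$. Therefore
$$\mathbb E|\hat Z_{ij}-Z^*_{ij}|\le\frac{\pi\Gamma}{2\sqrt K}<\frac\varepsilon2.$$
Step (3) thus succeeds with probability at least $1/2$. When it does, $\mathrm{loss}(\hat Z)\le\mathrm{loss}(Z)+\varepsilon$.

For $t$ uniform in $[-1,1]$, the classifier $\mathrm{sign}(\hat Z_{ij}-t)$ errs on $(i,j,c)$ with probability at most $\frac12\max(0,1-c\hat Z_{ij})$. So some $t$ gives error at most $\mathrm{loss}(\hat Z)$. Since $\hat Z_{ij}$ increases with $n_{ij}\in[0,K]$, this is an at-least-$k$ classifier. ∎

We now construct a suitable matrix $Z$ from the unknown tree. The division into geometrically weighted blocks follows Klivans and Servedio [16]. Within a block, we use a polynomial whose errors are summable. This avoids logarithmic factors in the exponent.

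**Lemma 7.** *Let $F$ be the classifier of a two-dimensional tree with at most $s$ leaves. For every integer $1\le b\le s$ and every $\delta\in(0,1/3]$, there is a matrix $Z$ with*
$$1\le F_{ij}Z_{ij}\le\frac{1+\delta}{1-\delta}\cdot\frac{3^b-1}2\quad\text{for all }i,j,\qquad
\gamma_2(Z)\le\exp\big(O(b+\delta^{-1/4}\sqrt{s/b})\big).$$

*Proof.* The tree is equivalent to a list of at most $s$ rules $S_1,S_2,\dots$ with labels $c_1,c_2,\dots$, in which the first rule containing a point gives its label and the last rule is the whole domain. This follows by induction. Take the list of the yes-subtree, intersect each of its rules with the rule at the root, and append the list of the no-subtree.

Divide the list into $b$ consecutive blocks, possibly empty, of length at most $w=\lceil s/b\rceil$. Let $n=\lceil(2/\delta)^{1/4}\sqrt w\,\rceil$, and let $T_n$ be the Chebyshev polynomial of degree $n$. Define the polynomial
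$$Q(x)=\left(\frac{1-T_n(1-2x)}{2n^2x}\right)^2.$$
Since $T_n(1)=1$ and $T_n'(1)=n^2$, we have $Q(0)=1$. Since $|T_n|\le1$ on $[-1,1]$,
$$\sum_{t=1}^wQ(t/w)\le\frac{w^2}{n^4}\sum_{t\ge1}\frac1{t^2}\le\delta. \tag{4}$$
By the Chebyshev recurrence, the absolute values of the coefficients of $T_n(1-2x)$ sum to at most $7^n$. Those of $Q$ therefore sum to at most $49^n$.

Identify rules with their indicator matrices. For the $r$th block $I_r$, define, with all operations entrywise,
$$Z_r=\sum_{k\in I_r}c_k\,S_k\,Q\Big(\frac1w\sum_{l\in I_r,\ l<k}S_l\Big).$$
The argument of $Q$ has $\gamma_2$ norm at most one, so $\gamma_2(Z_r)\le w\,49^n$.

If no rule of the block contains a point, then $Z_r$ is zero there. Otherwise the first such rule contributes its label, and the later ones contribute $\pm Q(1/w),\pm Q(2/w),\dots$. By (4), $Z_r$ is then within $\delta$ of the first label.

Put
$$Z=\frac1{1-\delta}\sum_{r=1}^b3^{b-r}Z_r.$$
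Suppose that the first rule containing $(i,j)$ lies in block $r$. Since $\delta\le1/3$,
$$(1-\delta)F_{ij}Z_{ij}\ge(1-\delta)3^{b-r}-(1+\delta)\frac{3^{b-r}-1}2\ge1-\delta.$$
The upper bound on $F_{ij}Z_{ij}$ holds because every entry of every $Z_r$ has absolute value at most $1+\delta$. Finally, $\gamma_2(Z)\le3^bw\,49^n$. ∎

*Proof of Theorem 1(b).* Apply Lemma 7 with
$$\delta=1/3,\qquad b=\Big\lfloor\min\big(s^{1/3},\ \tfrac12\log_3(1/\eta)\big)\Big\rfloor\ge1.$$
Then $b+\sqrt{s/b}=O(\Phi)$, so the explicit bound $\Gamma=3^bw\,49^n$ is $e^{O(\Phi)}$.

A record that the tree classifies correctly contributes nothing to the loss. Any other record contributes at most $3^b/2$. Hence $\mathrm{loss}(Z)\le3^b\eta/2\le\sqrt\eta/2$. The theorem follows from Lemma 6, since Algorithm 1 uses $O(\Gamma^2/\varepsilon^2)$ rules. ∎

*Proof of Theorem 2(c).* Let $p$ satisfy (1) with degree $D$. Put $Z=p(z_1,\dots,z_m)/\eta$, where the $z_k$ are the tests of the $f$-classifier. A correctly classified record contributes nothing to the loss, and any other contributes at most $1/(2\eta)$. So $\mathrm{loss}(Z)\le\eta'/(2\eta)$.

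Expand $p$ multilinearly in the variables $1-2z_k$, each of which has $\gamma_2$ norm at most $1281$. There are at most $(m+1)^D$ monomials. Since $|p|\le1$, Parseval's identity shows that the absolute values of the coefficients sum to at most $(m+1)^{D/2}$. Thus $\gamma_2(Z)\le(1281\sqrt{m+1})^D/\eta$, and Lemma 6 applies. ∎

Two statements of Section 1 remain to be justified.

First, let the tree have any error $\eta<1/2$. Lemma 7 with $b=1$ gives $\mathrm{loss}(Z)\le\eta/(1-\delta)\le\eta+\delta$. So for each fixed $\varepsilon>0$, error $\eta+\varepsilon$ is reached with $\exp(O(\sqrt s))$ rules. For fixed $\eta>0$, the matching lower bound is Theorem 1(a) with noise rate $\min(\eta,1/9)$.

Second, the matrix $F$ of a one-dimensional tree with $s$ leaves has rank at most $s$. Every sign matrix satisfies $\gamma_2(F)\le\sqrt{\mathrm{rank}\,F}$ [18]. So Lemma 6 comes within $\varepsilon$ of the error of such a tree with $O(s/\varepsilon^2)$ rules.

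## 5 Conclusion

Assuming NP ≠ RP, we have determined how many rules a polynomial-time algorithm needs in order to approximate a fixed-size tree of two-dimensional rules on two categorical attributes. The bounds match up to a constant factor in the exponent, and the upper bound is attained by semidefinite programming.

The following questions remain open.

(1) Suppose that the output must be a two-dimensional tree and that we count its leaves, instead of its depth or its distinct rules. Our results then place the answer only between $\exp(\Omega(\Phi))$ and $\exp(\exp(O(\Phi)))$.

(2) Our hardness results are for fixed $s$. It would be interesting to know how fast $s$ may grow with the size of the database.

(3) The bounds are asymptotic and concern the worst case, and we have not carried out experiments. It would be useful to identify properties of real sales data under which far fewer rules suffice.
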